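# Sound but Not Safe: Reading a Ranking from Selective Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

An authenticated disclosure frame keeps every supported comparison true, even when the reporter chooses what to release. Readers, however, usually want a whole ranking. We ask how accurate that ranking can be guaranteed to be. Sorting by attention, or certified wins minus certified losses, can fail almost completely. For $n$ systems with distinct scores, a common denominator, one binary trial per bundle, and no budget cap, a truthful release can reverse all but $(\sqrt2+o(1))n^{3/2}$ pairs. The constant is sharp. We then give a randomized polynomial-time reader that respects every supported claim and misorders at most half of the unresolved pairs in expectation. This holds for every certified partial order and every consistent truth, provided the reporter cannot see the reader's coins. Equivalently, the reader's expected Kendall correlation with the truth is at least the certificate's all-pairs coverage. The bound is minimax optimal exactly for orders of dimension at most two. If only a prescribed set of pairs is scored, the same guarantee remains attainable. On general partial orders, however, no polynomial-time reader then attains any constant fraction below one, assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$.

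## 1 Introduction

Agent leaderboards often rest on evidence that cannot be published in full. Li, Liu, and Zhao (2026) show that a frame committed before selection keeps partial releases sound. They also show that the reporter still controls which comparisons resolve, and they measure this control with an attention score.

Their analysis fixes the reader and optimizes the reporter. This leaves a question for the other side. Suppose a reader must turn a selectively released certificate into a ranking. Can the reader ensure that the evidence does no harm?

The relevant distinction is between a *sound certificate* and a *safe reading* of it. We call a reader safe if it orders every supported pair correctly and does at least as well as coin flips on the unresolved pairs, counted together. Independent coin flips do not define such a reader, because they need not produce a ranking.

Attention is far from safe. In a trial-level frame, a reporter can use about $\sqrt n$ weak systems as a ladder and place the others on it in any order. Every disclosed record is authentic, yet the attention ranking is almost the reverse of the truth.

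We construct a safe reader for every partial order. It fills the ranking from the top, drawing each entry from a lottery over the undefeated systems. For score intervals the lottery has a closed form. We also determine when the guarantee is optimal and give a conditional hardness result for selected comparisons.

## 2 Related Work

**Certified comparisons.** Gao and Zhou (2026) derive score bounds from incomplete outcome evidence. Li, Liu, and Zhao (2026) introduce the disclosure frame, adaptive reporter, and attention score used here. Khosravi and Huo (2026) obtain certified partial orders by sequential testing. Our reader needs only a partial order that agrees with the truth, so it applies to any of these outputs when they are valid.

**Distances between linear extensions.** The linear extension diameter measures how far two consistent rankings can disagree (Felsner and Reuter, 1999; Brightwell and Keller, 2015). Computing it is NP-hard (Brightwell and Massow, 2013), as are related Kendall distances involving partial orders (Brandenburg et al., 2013).

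That a safe distribution *exists* follows from minimax and the familiar device of answering a random ranking with an independent copy (see Ailon et al., 2008). This argument supplies no efficient algorithm. The best efficient guarantees we know from earlier ideas are the trivial one for general orders and three quarters of the unresolved pairs for interval orders. The latter comes from choosing random endpoints, in the spirit of fractional dimension (Brightwell and Scheinerman, 1992). We obtain one half for all orders.

**Nash-welfare lotteries.** Our lottery is the Nash product rule for approval preferences (Bogomolnaia et al., 2005). Garg et al. (2019) use a related program to let waiting jobs fund their available predecessors in scheduling. We claim no novelty for the rule. Our contribution is a pairwise symmetry that converts it into a bound on ranking error against every consistent truth.

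## 3 Reading After Selection

### 3.1 Certified orders and readers

There are $n\ge2$ systems, and all comparisons between them are declared. Write $a\succ b$ when $a$ outscores $b$ in every admissible completion of the release. This *certified order* is a strict partial order. In a *rectangular* frame each system has a score interval $[\ell_j,h_j]$, and $a\succ b$ exactly when $\ell_a>h_b$.

A pair is *unresolved* if neither direction is supported. Let $U$ count the unresolved pairs. The *coverage* is
$$\kappa=1-U\Big/\binom n2 .$$

A ranking is *consistent* if it extends $\succ$. Soundness makes the true ranking $T$ consistent. If true scores tie, fix any tie-breaking order.

A *reader* receives $\succ$ and returns a possibly random consistent ranking $R$. Like the attention model, it gives no credit to asserted directions that remain unsupported. The reporter may know the ledger and the reader's rule, but not the reader's coins.

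Let $d(R,T)$ count the pairs ordered differently by $R$ and $T$. Their Kendall correlation is $\tau=1-2d(R,T)/\binom n2$. Every reader satisfies $d\le U$, or $\tau\ge2\kappa-1$. A reader is *safe* if, for every certified order and every consistent $T$,
$$\mathbb E\,d(R,T)\le U/2,\qquad\text{equivalently}\qquad \mathbb E\,\tau\ge\kappa. \tag{1}$$

### 3.2 Attention can be reversed

Let $W_j$ and $L_j$ count the certified wins and losses of system $j$, and put $\Delta_j=W_j-L_j$. Its attention is $\Delta_j/(n-1)$. If $a\succ b$, transitivity gives $\Delta_a>\Delta_b$, so sorting by attention is a reader. A pair is *reversed* if its worse system has strictly greater attention.

**Theorem 1 (Sharp attention reversal).** *Suppose the systems have a common denominator, exact binary outcomes, one trial per bundle, and distinct scores. Allow any release. The following hold uniformly over such ledgers as $n\to\infty$.*

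*(a) The minimum number of unreversed pairs is $(\sqrt2+o(1))n^{3/2}$.*

*(b) For every $\kappa_0\in[0,1]$, some release has coverage $\kappa=\kappa_0+O(n^{-1/2})$ and gives the attention ranking $\tau=2\kappa-1+O(n^{-1/2})$, however ties are broken.*

The reporter opens the failures of a few weak systems. It then lets worse systems display more wins against them than better systems do. A longer ladder creates fewer ties but leaves more pairs in their true order, and balancing these effects gives $\sqrt2$. Proofs appear in Appendix A.

### 3.3 Why another score is insufficient

Replacing attention with a different deterministic score does not achieve (1).

**Proposition 1 (No safe score).** *There is a rectangular certificate on four systems with $U=4$ and the following property. Every deterministic score that is strictly increasing along $\succ$, with ties broken uniformly at random, has expected error at least $5/2$ for some consistent truth.*

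A safe reader therefore needs randomness beyond tie-breaking.

## 4 A Safe Reader

### 4.1 Balanced lotteries

The reader lists one system per round, starting at the top. Let $X$ be the set of unlisted systems. Its maximal elements form the set $M$ of *contenders*. For $c\in X$, define
$$S_c=\{a\in M: a=c\text{ or }a\succ c\}.$$
This set is nonempty. A contender $v$ lies outside $S_c$ exactly when $\{v,c\}$ is an unresolved pair.

A probability distribution $\pi$ on $M$ is *balanced* if there are numbers $f(v,c,a)\ge0$, indexed by $c\in X$, $v\in M\setminus S_c$, and $a\in S_c$, such that
$$\sum_{a\in S_c}f(v,c,a)=\pi_v,\qquad F(v,a)=F(a,v). \tag{2}$$
Here $F(v,a)$ is the sum of $f(v,c,a)$ over all $c$ with $a\in S_c$ and $v\notin S_c$.

A *balanced reader* draws the next system from a balanced distribution, removes it from $X$, and repeats.

**Theorem 2 (Safe reading in polynomial time).** *Every finite partial order admits a balanced reader. In each round, the Nash lottery*
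$$\pi=\arg\max_{p}\ \prod_{c\in X}p(S_c), \tag{3}$$
*where $p$ ranges over distributions on $M$, is balanced. A rational balanced distribution can be computed in polynomial time. For every balanced reader and every consistent $T$:*

*(a) $\mathbb E\,d(R,T)\le U/2$.*

*(b) For every $t$, among pairs involving one of the first $t$ listed systems, the expected number misordered is at most half the expected number unresolved.*

*(c) For every $\lambda>0$, $\Pr[d(R,T)\ge U/2+\lambda]\le e^{-6\lambda^2/n^3}$.*

Listing $v$ ahead of $c$ is a mistake only if every contender in $S_c$ is also better than $v$. The numbers $f$ charge this risk to comparisons between contenders. Balance makes the two directions of each comparison carry equal charges, so any true ranking triggers exactly half of the total.

Part (c) shows that one draw has $\tau\ge\kappa-O(\sqrt{\log(1/\delta)/n})$ with probability at least $1-\delta$.

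### 4.2 Rectangular structure

Score intervals remove the need for an optimization solver.

**Corollary 1 (Closed-form reader).** *In a rectangular frame, sort the contenders $v_1,\dots,v_m$ by nonincreasing lower bound. Let $e_i$ count the unlisted non-contenders that $v_i$ does not beat. Scan $i=m,m-1,\dots,1$, stopping at $v_i$ with probability*
$$\frac1{i+e_i}. \tag{4}$$
*The selected system has distribution (3). The complete ranking takes $O(n^2)$ arithmetic operations and random draws.*

### 4.3 Optimality

Let $\operatorname{val}(\succ)$ be the least expected error that a reader can guarantee against all consistent truths, with no limit on computation. An order has *dimension at most two* if it is the intersection of two rankings.

**Theorem 3 (When one half is optimal).** *For every certified order, $\operatorname{val}(\succ)\le U/2$, with equality if and only if its dimension is at most two. In a rectangular frame, also $\operatorname{val}(\succ)\ge U/4$.*

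Equality holds, for example, when some top systems are fully ranked above a mutually unresolved remainder. The guarantee $\mathbb E\,\tau\ge\kappa$ is therefore asymptotically tight at every coverage level.

### 4.4 Scoring selected pairs

Theorem 2 uses every unresolved pair to balance the charges. Suppose errors are instead counted only on a prescribed set $E$ of unresolved pairs. The reader receives $E$ and must still respect $\succ$.

**Theorem 4 (Selected-pair boundary).** *For every partial order and every such $E$, some reader has expected error at most $|E|/2$ against every consistent truth. Assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$. Then for no fixed $\delta>0$ does a randomized polynomial-time reader guarantee expected error at most $(1-\delta)|E|$ on all such inputs.*

The hard instances are general partial orders, which require coupled completions. They show that the existence argument alone cannot be expected to yield an algorithm.

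## 5 Examples

These examples are exact calculations on constructed ledgers.

### 5.1 Four overlapping intervals

Give $A,B,C,D$ the intervals $[.6,.9]$, $[.4,.7]$, $[.2,.5]$, and $[0,.3]$. The unresolved pairs are $AB$, $BC$, and $CD$, so safety requires expected error at most $3/2$. Rule (4) departs from alphabetical order on these pairs with probabilities $1/3$, $2/9$, and $7/18$.

| True ranking | Attention | Uniform consistent ranking | Rule (4) |
|---|---|---|---|
| $ABCD$ | 0 | 1 | 17/18 |
| $BACD$ | 1 | 6/5 | 23/18 |
| $ABDC$ | 1 | 6/5 | 7/6 |
| $ACBD$ | 1 | 8/5 | 3/2 |
| $BADC$ | 2 | 7/5 | 3/2 |
| **Worst case** | **2** | **8/5** | **3/2** |

Table 1: Expected numbers of misordered pairs. Uniform sampling from the consistent rankings is also unsafe.

### 5.2 A sixteen-system ladder

Use the three weakest systems as the ladder. Split the other thirteen, from worst to best, into groups of sizes $3,3,3,4$, with $3,2,1,0$ certified wins per system. This release supports 18 of 120 comparisons.

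Attention reverses 63 pairs, ties 15, and orders 42 correctly. With random tie-breaking its expected correlation is $-0.175$. A balanced reader guarantees at least $+0.15$ from the same certificate.

## 6 Discussion

**What does coverage certify?** Li, Liu, and Zhao recommend reporting coverage to expose selection. Theorem 2 gives that number a second meaning: it is a lower bound on the expected Kendall correlation of a ranking that the reader can compute.

**Interpreting safety.** The reporter still decides which comparisons resolve. Against a balanced reader, however, no release drives expected correlation below zero, its value under an empty release.

## 7 Conclusion

In trial-level frames with distinct scores, truthful disclosure can turn an attention ranking almost upside down. A balanced reader prevents this for every certified partial order, using private randomness and polynomial time. Its expected error is at most half the number of unresolved pairs, and no smaller fraction is possible in general.

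## 8 Limitations

Safety concerns total pairwise error and does not protect each system individually. It assumes a sound certificate and coins drawn after the release is fixed. Theorem 1 does not cover coarse bundles or arbitrary budget caps. Theorem 3 treats every consistent ranking as possible, so additional information about the ledger may permit smaller error. We do not determine whether the selected-pair guarantee is efficiently attainable for rectangular frames.

## 9 Ethical Considerations

The adversarial releases are mathematical constructions and describe no actual maintainer. A sampled ranking should be labelled as a sample and shown alongside the supported claims. Its order on an unresolved pair is not a certified comparison.

## A Complete Proofs

### A.1 Attention reversal

Let $N$ be the denominator. Number the systems so that their success totals satisfy $y_1<\dots<y_n$, and set $y_0=-1$. We measure intervals in units of $1/N$. Any integer interval $[p,q]\subseteq[0,N]$ containing $y_j$ is obtained by opening $p$ successes and $N-q$ failures of system $j$.

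**Lemma 1.** *For $2\le m\le n$, some release has $U=\binom m2-O(m^{3/2})$ and reverses at least $\binom m2-\sqrt2\,m^{3/2}-m$ pairs.*

*Proof.* Put $K=\lceil\sqrt{m/2}\rceil$. Choose a nonincreasing function $w:\{K+1,\dots,m\}\to\{0,\dots,K\}$ that takes each value at most $\lceil m/(K+1)\rceil$ times. Release the intervals
$$
\begin{cases}
[0,\,y_j] & j\le K,\\
[y_{w(j)}+1,\,y_m] & K<j\le m,\\
[y_j,\,y_j] & j>m.
\end{cases}
$$
Each contains its system's total.

A system $j>m$ beats every lower-numbered system. A system with $K<j\le m$ beats exactly $1,\dots,w(j)$. No other claim is supported. Hence $\binom m2-Km\le U\le\binom m2$.

For $K<j\le m$ we have $\Delta_j=w(j)-(n-m)$. Any two such systems with different values of $w$ are therefore reversed. Among the first $m$ systems, at most $Km$ pairs involve a system $j\le K$, and at most $m^2/(2K)$ other pairs share a value of $w$. Finally,
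$$Km+\frac{m^2}{2K}\le\sqrt2\,m^{3/2}+m.\qquad\square$$

**Lemma 2.** *In every rectangular certificate with distinct true scores, at least $(\sqrt2-o(1))n^{3/2}$ pairs are unreversed.*

*Proof.* Let $Q$ count the unreversed pairs. We may assume $Q\le2n^{3/2}$. Every supported pair is unreversed, so there are at most $Q$ supported pairs and $\sum_j|\Delta_j|\le2Q$.

Fix $\varepsilon\in(0,1/4)$, put $g=\lceil\varepsilon n\rceil$, and take $n$ large. Implied constants may depend on $\varepsilon$. Call $j$ *extreme* if $|\Delta_j|\ge g/2$. There are $O(\sqrt n)$ extreme systems.

Sort by $\Delta$, and let $A$ and $Z$ be the top and bottom $g$ systems. Define
$$\alpha=\max\Big(0,\min_{j\in A}\Delta_j\Big),\qquad \zeta=\max\Big(0,-\max_{j\in Z}\Delta_j\Big).$$
Both are at most $2Q/g=O(\sqrt n)$.

The set $A$ contains one of the $g'=2g$ truly worst systems. Otherwise every pair formed by a member of $A$ and one of those systems would be unreversed, giving $Q\ge2g^2>2n^{3/2}$.

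Each member of $A$ beats at least $\alpha$ systems. The beaten sets $\{i:h_i<\ell_j\}$ are nested, so some $\alpha$ systems are beaten by every member of $A$. Let $x$ be one of them.

Then $L_x\ge g$. Every member of $A$ also beats every system that $x$ beats, so $gW_x\le Q$. It follows that $\Delta_x\le-g+O(\sqrt n)\le-g/2$. Moreover, $x$ is among the $g'$ worst systems, since a member of $A$ in that group beats it.

Thus $x$ forms an unreversed pair with every non-extreme system outside that group. There are at least $n-g'-O(\sqrt n)$ such pairs.

Symmetrically, there are $\zeta$ systems with $\Delta\ge g/2$, each forming at least $n-g'-O(\sqrt n)$ unreversed pairs with non-extreme systems. All the pairs counted so far are distinct, and none is tied in attention.

The $n-g'$ systems outside $A\cup Z$ take at most $r=\alpha+\zeta+1$ values of $\Delta$. By Cauchy–Schwarz, they form at least $(n-g')^2/(2r)-n/2$ tied pairs, which are also unreversed. Since $r=O(\sqrt n)$,
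$$Q\ \ge\ r(n-g')+\frac{(n-g')^2}{2r}-O(n)\ \ge\ \sqrt2\,(n-g')^{3/2}-O(n).$$
Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

*Proof of Theorem 1.* Lemma 1 with $m=n$ and Lemma 2 give (a).

For (b), use Lemma 1 with $m=\max(2,\lceil n\sqrt{1-\kappa_0}\,\rceil)$. Then $\kappa=\kappa_0+O(n^{-1/2})$, and every tie-breaking of attention satisfies $U-O(n^{3/2})\le d\le U$. $\square$

### A.2 Impossibility for deterministic scores

*Proof of Proposition 1.* Give $b$ the interval $[.6,1]$, give $a$ and $a'$ the interval $[0,.5]$, and give $c$ the interval $[0,1]$. Only $b\succ a$ and $b\succ a'$ are supported, so $U=4$.

Let $x$ be the expected number of systems listed below $c$. The truth may place $c$ first or last, and may independently order $a,a'$ either way. Some truth therefore causes expected error $\max(x,3-x)+z$, where $z=1/2$ if $a,a'$ have equal scores and $z=1$ otherwise.

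If $z=1$, this error is at least $5/2$. If $z=1/2$, the possible positions of $c$'s score give $x\in\{0,1,2,5/2,3\}$, and the error is again at least $5/2$. $\square$

### A.3 Safe reading

Fix a round with unlisted set $X$ and contenders $M$.

**Lemma 3.** *The Nash lottery is balanced.*

*Proof.* Each contender $a$ has $S_a=\{a\}$ and contributes a factor $p_a$ to (3). The maximizer therefore has full support, and strict concavity of the logarithm of the objective makes it unique.

The first-order conditions say that
$$\sum_{c:\,a\in S_c}\frac1{\pi(S_c)}=\Lambda\qquad\text{for every }a\in M, \tag{5}$$
with a common constant $\Lambda$. Set
$$f(v,c,a)=\frac{\pi_v\pi_a}{\pi(S_c)}.$$
Summing over $a\in S_c$ gives $\pi_v$. For distinct contenders $v$ and $a$, Equation (5) gives
$$F(v,a)=\pi_v\pi_a\left(\Lambda-\sum_{c:\,a,v\in S_c}\frac1{\pi(S_c)}\right).$$
This expression is symmetric in $v$ and $a$. $\square$

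Write $c>_Tv$ when $T$ ranks $c$ above $v$. For a contender $v$, define
$$\operatorname{err}(v)=|\{c\in X:c>_Tv\}|,\qquad u(v)=|\{c\in X:v\notin S_c\}|.$$

**Lemma 4.** *If $\pi$ is balanced and $T$ is consistent, then*
$$\sum_v\pi_v\operatorname{err}(v)\le\frac12\sum_v\pi_v\,u(v).$$

*Proof.* Suppose $c>_Tv$. Consistency implies $v\notin S_c$. It also implies $a>_Tv$ for every $a\in S_c$, since $a=c$ or $a\succ c$. The first condition in (2) therefore gives
$$\sum_v\pi_v\operatorname{err}(v)=\sum_v\sum_{c>_Tv}\sum_{a\in S_c}f(v,c,a)\le\sum_{\substack{v,a\in M\\a>_Tv}}F(v,a).$$
Because $F$ is symmetric, the last sum equals half of
$$\sum_{v\ne a}F(v,a)=\sum_v\ \sum_{c:\,v\notin S_c}\ \sum_{a\in S_c}f(v,c,a)=\sum_v\pi_v\,u(v).\qquad\square$$

*Proof of Theorem 2.* Lemma 3 supplies a balanced distribution in every round.

The conditions (2), together with nonnegativity and $\sum_v\pi_v=1$, form a linear system in $(\pi,f)$. It has $O(n^3)$ variables and coefficients in $\{0,\pm1\}$. Since it is feasible, linear programming finds a rational solution in polynomial time. Exact sampling from that solution takes expected polynomial time with fair coins.

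The output is consistent because each listed system is maximal among those remaining. Let $\operatorname{err}_t$ and $u_t$ be the values for the system listed in round $t$. Each pair is decided when its first member is listed, so
$$\sum_t\operatorname{err}_t=d(R,T),\qquad\sum_tu_t=U.$$
By Lemma 4, the increment $Y_t=\operatorname{err}_t-u_t/2$ has nonpositive expectation conditional on the earlier rounds. Summing over all rounds proves (a), and summing over the first $t$ proves (b).

Since $0\le\operatorname{err}_t\le u_t\le n-t$, the increment $Y_t$ lies in an interval of length $n-t$. Hoeffding's lemma (Hoeffding, 1963) bounds its conditional exponential moment by $e^{s^2(n-t)^2/8}$ for $s>0$. As $\sum_t(n-t)^2\le n^3/3$,
$$\Pr\Big[\sum_tY_t\ge\lambda\Big]\le e^{-s\lambda+s^2n^3/24}.$$
Taking $s=12\lambda/n^3$ proves (c). $\square$

*Proof of Corollary 1.* For every non-contender $c$, the set $S_c$ is a nonempty prefix $\{v_1,\dots,v_i\}$. Hence $e_1=0$ and the scan always stops. For $i<m$, exactly $e_{i+1}-e_i$ non-contenders have prefix length $i$.

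Let $\pi_i>0$ be the probability of stopping at $v_i$. The probability of reaching it is $P_i=\pi_1+\dots+\pi_i$. Rule (4) gives
$$\frac{P_i}{\pi_i}=i+e_i,\qquad \frac{P_i}{\pi_{i+1}}=\frac{P_{i+1}}{\pi_{i+1}}-1=i+e_{i+1}.$$
Let $G_i$ be the left side of (5) at $a=v_i$. Then
$$G_i-G_{i+1}=\frac1{\pi_i}-\frac1{\pi_{i+1}}+\frac{e_{i+1}-e_i}{P_i}=0.$$
Thus (5) holds, and concavity identifies $\pi$ as the maximizer in (3).

After sorting the endpoints once, each round finds the contenders and all the $e_i$ by a linear scan. $\square$

### A.4 Minimax value

Suppose $R$ and $T$ are independent draws from a distribution $\mu$ on consistent rankings. For an unresolved pair $e$, let $p_e$ be the probability of one of its two orientations. The expected number of disagreements on a set $E$ of unresolved pairs is
$$\sum_{e\in E}2p_e(1-p_e)\le |E|/2, \tag{6}$$
with equality only if every $p_e$ equals $1/2$.

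*Proof of Theorem 3.* Theorem 2 gives the upper bound. If $\succ$ is the intersection of $T_1$ and $T_2$, those rankings disagree on every unresolved pair. Every consistent $R$ then satisfies $d(R,T_1)+d(R,T_2)=U$, so the value is $U/2$.

Conversely, suppose the value is $U/2$. By the minimax theorem, some distribution $\mu$ of truths forces expected error at least $U/2$ for every consistent $R$. Drawing $R$ from $\mu$ and applying (6) shows that $p_e=1/2$ for every unresolved pair.

Let $a\succ b$, and let $c$ be unresolved with both. The probability that $T$ places $c$ between them is
$$\Pr[c>_Tb]-\Pr[c>_Ta]=0.$$
Fix $T$ in the support of $\mu$. Following Dushnik and Miller (1941), reverse its direction on every unresolved pair to obtain a tournament $T'$. We check that $T'$ has no directed triangle.

- A triple with zero or three supported pairs is plainly transitive.
- If exactly two pairs are supported, transitivity of $\succ$ forces them to share a winner or a loser.
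- If exactly one pair is supported, the third system is above both members or below both in $T$. The same is then true in $T'$, with the sides exchanged.

Thus $T'$ is a ranking, and $\succ$ is the intersection of $T$ and $T'$.

For the rectangular bound, enlarge the intervals slightly so that all endpoints are distinct and $\succ$ is unchanged. Choose one endpoint of each interval independently and uniformly, and rank by the chosen values. This ranking is consistent. Each unresolved pair takes either orientation with probability at least $1/4$, so every fixed $R$ has expected error at least $U/4$. $\square$

### A.5 Selected-pair reduction

We use the following consequence of Svensson's (2013) hardness theorem for feedback vertex set. Assume the Unique Games Conjecture and fix $\varepsilon>0$. Given a digraph with vertex set $V$, it is NP-hard to distinguish between these cases:

- some set of at least $(1-\varepsilon)|V|$ vertices induces an acyclic subgraph;
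- every vertex set inducing an acyclic subgraph has size at most $\varepsilon|V|$.

*Proof of Theorem 4.* By (6), every distribution of truths admits a response with expected error at most $|E|/2$. The minimax theorem proves the existence statement.

For hardness, we use the standard correspondence between reversible pairs and alternating cycles (Trotter, 1992). Given a digraph, discard any vertices with loops, which changes no acyclic set. We continue to write $|V|$ for the original size.

For each remaining vertex $v$, create systems $a_v$ and $b_v$. For every arc $u\to v$, put $b_v\succ a_u$. This is a partial order, and it is certified by the completion set consisting of all score vectors that respect it. Let $E$ consist of the unresolved pairs $\{a_v,b_v\}$.

For a consistent ranking $R$, define
$$J(R)=\{v:a_v>_Rb_v\}.$$
An arc $u\to v$ inside $J(R)$ implies $a_v>_Rb_v>_Ra_u$. Hence $J(R)$ induces an acyclic subgraph.

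Conversely, let $I$ induce an acyclic subgraph. Add the relations $a_v\succ b_v$ for $v\in I$. Any resulting cycle would alternate between added and original relations, and would give a directed cycle in $I$. There is therefore a consistent ranking $T$ with $I\subseteq J(T)$.

Suppose a polynomial-time reader guarantees expected error at most $(1-\delta)|E|$, and take $\varepsilon=\delta/4$. In the first case above, choose $I$ with $|I|\ge(1-\varepsilon)|V|$ and the corresponding $T$. Every vertex in $I\setminus J(R)$ contributes an error, so
$$\mathbb E|J(R)|\ge|I|-(1-\delta)|V|\ge\frac{3\delta}4|V|.$$
Since $|J(R)|\le|V|$, the event $|J(R)|>\delta|V|/4$ has probability at least $\delta/2$. In the second case that event is impossible. Repetition distinguishes the cases with one-sided error, giving $\mathrm{NP}=\mathrm{RP}$. $\square$
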